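# The kernel complexity of reduced rank operator regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many kernel evaluations are needed to learn an operator of rank $r$ between two reproducing kernel Hilbert spaces. Let $\varepsilon$ be the target excess risk and $d$ the corresponding effective dimension of the inputs, with $r\le d/100$. For an arbitrary bounded output kernel, the answer is $d^2/\varepsilon$ evaluations of the input kernel and $(r^2d/\varepsilon^2)^{2/3}$ evaluations of the output kernel. We also find the sharp count under every polynomial embedding condition on the outputs. The upper bounds are attained by a multilevel version of randomized reduced rank regression, using the minimax number of samples. The lower bounds hold for all adaptive randomized learners with polynomially many samples, even if they may return any rank up to $d/100$.

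## 1. Introduction

Let $\phi:\mathcal X\to\mathcal H$ and $\psi:\mathcal Y\to\mathcal G$ be the feature maps of two bounded kernels, and let $(x_i,y_i)_{i\in[n]}$ be an i.i.d. sample. Reduced rank regression [14, 16] estimates $\mathbb E[\psi(y)\mid x]$ by solving

$$
\min_{\operatorname{rank}\mathsf A\le r}\ \frac1n\sum_{i=1}^n\|\psi(y_i)-\mathsf A\phi(x_i)\|^2+\gamma\|\mathsf A\|_{\rm HS}^2 .
$$

It is used in structured prediction and in learning Koopman operators. Turri, Kostic, Novelli and Pontil [27] solve this problem by a randomized SVD method, R⁴, and analyze it for fixed data. In its dual form, R⁴ reads both $n\times n$ kernel matrices. They leave open how far the cost can be lowered before generalization suffers.

We answer this question for algorithms that access the data through kernel evaluations. Let $\alpha\in[1,2]$ be the source exponent, $\beta\in(0,1]$ the capacity exponent of the inputs, and $\tau\in(0,1]$ the embedding exponent of the outputs, all defined in Section 2. Put $d=\varepsilon^{-\beta/\alpha}$. The minimax sample size for excess risk $\varepsilon$ is $n\asymp d/\varepsilon$ [7]. For $r\le d/100$, we prove that the optimal numbers of input and output kernel evaluations are, up to logarithmic factors,

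$$
Q_{\rm in}=\frac{d^2}{\varepsilon},\qquad
Q_{\rm out}=\frac d\varepsilon\,r^{(2-1/\tau)_+}+\Big(\frac{r^2d}{\varepsilon^2}\Big)^{\frac{2\tau}{2+\tau}} .
\tag{1.1}
$$

One algorithm attains both counts and the minimax sample size (Theorem 4.4). Neither count can be improved, even if the other kernel is free (Theorems 5.5 and 5.6). This has three consequences.

- **The rank constraint can cost more than the regression.** Without assumptions on the output kernel ($\tau=1$), we have $Q_{\rm out}\asymp(r^2d/\varepsilon^2)^{2/3}$. For fixed $r$, this is of larger order than $Q_{\rm in}$ exactly when $\beta<\alpha/4$. For $\alpha=\beta=1$, the two counts are $n^{3/2}$ and $r^{4/3}n$.
- **Output regularity has two thresholds.** For $\tau\le2/3$, the first term of $Q_{\rm out}$ determines its order. For $\tau\le1/2$, that order is $n$, whatever the rank.
- **Relaxing the rank does not help until it reaches the order of $d$.** The lower bounds hold for learners returning any rank up to $d/100$. At rank $O(d\log n)$, no output evaluations are needed.

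For $\tau=1$ and fixed $r$, the arithmetic cost of the algorithm also matches (1.1) up to logarithmic factors.

### Related work

Nyström methods attain optimal rates in scalar regression at a cost of about $nd$ [22, 24, 25], and our treatment of the inputs follows them. Meanti et al. [19] prove operator-norm rates for Nyström reduced rank regression. El Ahmad et al. [9] sketch both kernels in ridge regression, and Brogat-Motte et al. [4] study the statistical benefit of rank reduction. The sketches in [9, 19] use one output subspace for the whole sample. In our setting, the usual projection bound then calls for $(r/\varepsilon)^\tau$ landmarks, which gives a nearly quadratic cost when $\tau=1$ and $\beta$ is small. We avoid this with ideas from multilevel Monte Carlo [12] and low-rank control variates [20].

Cesa-Bianchi, Mansour and Shamir [8] prove kernel query lower bounds for the training objective. Fernandez, Woodruff and Yasuda [10] prove a tight bound for approximating the coefficients of scalar ridge regression, and ask for bounds on statistical risk. Neither paper treats output kernels, which are our main concern.

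Our hard instances hide a signal under Wishart noise. Fixed sets of Wishart entries are studied in [3], whereas we must handle adaptively chosen ones. The proof borrows opposite changes of variables from Mermin–Wagner arguments [23], dyadic union bounds from [2], and dual certificates from [6].

### Structure of the paper

Section 2 gives the model and the standard results we use. Section 3 describes the algorithm, and Section 4 bounds its error. Section 5 proves the lower bounds.

### Notation

Operators are written in sans-serif type, and $[\![\cdot]\!]_r$ is the $r$-truncated SVD. The norm $\|\cdot\|_{(r)}$ is the sum of the $r$ largest singular values. We write $\phi_i=\phi(x_i)$, $\psi_i=\psi(y_i)$ and $\ell=\log n$. Throughout, $\varepsilon$ is sufficiently small. Constants $c,C$, and those implicit in $\lesssim$, may depend on $\alpha,\beta,\tau$ but not on $r$ or $\varepsilon$. The notation $\widetilde O$ hides powers of $\ell$.

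## 2. Background and preliminaries

Assume $\|\phi(x)\|,\|\psi(y)\|\le1$. Let $\mathsf C=\mathbb E\,\phi\otimes\phi$ and $\mathsf D=\mathbb E\,\psi\otimes\psi$, and let $\mathsf C_s,\mathsf D_s$ be their empirical versions on the first $s$ samples. We make the following standard assumptions.

- **(A1)** $\mathbb E[\psi(y)\mid x]=\mathsf A_\star\phi(x)$, where $\mathsf A_\star=\mathsf H\mathsf C^{(\alpha-1)/2}$ and $\|\mathsf H\|_{\rm HS}\le1$.
- **(A2)** The $j$-th eigenvalue of $\mathsf C$ is at most $j^{-1/\beta}$.
- **(A3)** Almost surely, $\langle\psi,(\mathsf D+\lambda)^{-1}\psi\rangle\le\lambda^{-\tau}$ for all $\lambda>0$.

Assumptions (A2) and (A3) hold automatically for $\beta=1$ and $\tau=1$, respectively. The excess risk and its best value at rank $r$ are

$$
\mathcal E(\mathsf A)=\|(\mathsf A-\mathsf A_\star)\mathsf C^{1/2}\|_{\rm HS}^2,\qquad
\mathcal E_r=\min_{\operatorname{rank}\mathsf A\le r}\mathcal E(\mathsf A).
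$$

A *learner of rank $r'$* adaptively reads entries of $K=[\langle\phi_i,\phi_j\rangle]$ and $L=[\langle\psi_i,\psi_j\rangle]$. It may use randomness and unlimited computation. Like dual R⁴, it returns $U,V\in\mathbb R^{n\times r'}$, representing

$$
\widehat{\mathsf A}=\sum_{a\in[r']}\Big(\sum_iU_{ia}\psi_i\Big)\otimes\Big(\sum_iV_{ia}\phi_i\Big).
$$

Its *output cost* is the number of entries of $L$ it reads. Its *input cost* is the number of entries of $K$ it reads, plus the evaluations needed to apply $\widehat{\mathsf A}$ to one new input. Both are worst-case costs. The learner is *$(\varepsilon,r)$-accurate* if $\mathbb P(\mathcal E(\widehat{\mathsf A})\le\varepsilon)\ge0.99$ whenever (A1)–(A3) hold and $\operatorname{rank}\mathsf A_\star\le r$.

We use the following known results, with $n$ large.

**Fact 1** (operator Bernstein inequality [21, 24]). Let $v$ have second-moment operator $\Sigma$, and suppose $\langle v,(\Sigma+\lambda)^{-1}v\rangle\le k$ almost surely, where $1\le k\le n$. With probability at least $1-n^{-2}$, the empirical operator of $s\ge Ck\ell$ independent copies satisfies $\frac12(\Sigma+\lambda)\preceq\Sigma_s+\lambda\preceq2(\Sigma+\lambda)$.

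**Fact 2** (matrix Bernstein inequality [26]). Let $X_i$ be independent centered matrices with dimensions at most $n$ and $\|X_i\|\le b$. Suppose $\|\sum\mathbb EX_iX_i^*\|$ and $\|\sum\mathbb EX_i^*X_i\|$ are at most $v$. Then $\|\sum X_i\|\lesssim\ell(\sqrt v+b)$ with probability at least $1-n^{-3}$.

**Fact 3** ([22]). Let $e=2+\operatorname{tr}\mathsf C_s(\mathsf C_s+\gamma)^{-1}$. With probability at least $1-\delta$, recursive leverage sampling selects at most $m=O(e\log(e/\delta))$ of the first $s$ inputs, and the projector $\mathsf P$ onto their span satisfies $\|(\mathsf I-\mathsf P)\mathsf C_s^{1/2}\|^2\le\gamma$. It uses $O(sm)$ kernel evaluations and $O(sm^2)$ operations.

**Fact 4** ([1]). For positive semidefinite $A,B$ and $q\ge1$, the eigenvalues of $(BAB)^q$ are log-majorized by those of $B^qA^qB^q$.

**Fact 5** (Grothendieck's inequality [17]). For a real matrix $A$ and vectors $u_i,v_j$ of norm at most one, $|\sum A_{ij}\langle u_i,v_j\rangle|\le2\max_{x_i,y_j=\pm1}\sum A_{ij}x_iy_j$.

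**Fact 6** ([5, 15]). A GOE matrix is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. If $Z\in\mathbb R^{n\times n^4}$ is standard Gaussian, then $(ZZ^\top-n^4I)/n^2$ is within total variation distance $o(1)$ of a GOE matrix.

**Fact 7** ([11, Chapter 9 and Theorem 6.13]). Let $Z\in\mathbb R^{n\times N}$ be standard Gaussian and $1\le\Delta\le N/\ell^2$. With probability at least $1-n^{-2}$, every principal submatrix of $ZZ^\top/N-I$ of order at most $2\Delta$ has norm at most $1/4$. On this event, for all $y\in\mathbb R^n$ and $|H|\le\Delta$,

$$
\|y_H\|_1\le\|y_{H^c}\|_1+C\sqrt{\Delta/N}\,\|Z^\top y\| .
$$

## 3. Multilevel randomized reduced rank regression

The rank constraint is imposed through the leading eigenvectors of a Gram matrix $\mathsf B\mathsf B^*$. We split the output features into levels of decreasing variance. Later levels need more landmarks, but they can be estimated from fewer samples. Two independent subsamples at each level remove the bias that squaring would create.

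Let $n=\lceil d/\varepsilon\rceil$ and $\gamma=\varepsilon^{1/\alpha}$. In this section and the next, "with high probability" means with probability at least $1-\delta$ for an arbitrarily small fixed $\delta$, on which constants may depend.

**Algorithm 1 (multilevel R⁴).**

1. *Input features.* Apply Fact 3 to the first $n_0=\lceil C\ell/\gamma\rceil$ inputs, and let $m=\operatorname{rank}\mathsf P$. Compute $\mathsf T:\mathcal H\to\mathbb R^m$ with $\mathsf T=\mathsf T\mathsf P$ and $\mathsf T(\mathsf C_{n_0}+\gamma)\mathsf T^*=I$. Define, without forming them explicitly,
$$
u_i=\mathsf T\phi_i,\qquad F=\mathsf T(\mathsf C_n+\gamma)\mathsf T^*,\qquad \mathsf B=\frac1n\sum_iu_i\otimes\psi_i .
$$
If $r\ge m$, set $\Pi=I$ and go to step 6.

2. *Output levels.* Put $k_*=(r^2m/\varepsilon^2)^{\tau/(2+\tau)}$. The levels are $k=1,2,4,\dots,\bar k$, where $\bar k\le k_*<2\bar k$. With $\lambda_k=k^{-1/\tau}$ and $s_k=k\lceil C\ell\rceil$, set
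$$
\mathsf R_1=\mathsf I,\qquad \mathsf R_k=\lambda_k(\mathsf D_{s_k}+\lambda_k)^{-1}\ \ (2\le k\le\bar k),\qquad \mathsf R_{2\bar k}=0,
$$
and $\mathsf Q_k=\mathsf R_k-\mathsf R_{2k}$.

3. *Subsamples.* Compute $w_i\in[\|u_i\|^2,4\|u_i\|^2]$ by a Gaussian Johnson–Lindenstrauss sketch with $O(\ell)$ rows. Set
$$
N_k=\frac{\ell^3\lambda_k\min\{k,r\}(m+\sqrt{mk})}{\varepsilon},\qquad
p_{ki}=\min\Big\{1,\frac{N_k}n\Big(1+\frac{w_i}m\Big)\Big\}.
$$
Draw independent $\delta_{ki}\sim{\rm Bernoulli}(p_{ki})$ and let $\mathsf B_k=\frac1n\sum_i\frac{\delta_{ki}}{p_{ki}}u_i\otimes\psi_i$. Let $\mathsf B_k'$ be an independent copy, given the data.

4. *Gram estimate.* Let $\Gamma\in\mathbb R^{m\times m}$ be the symmetric part of $\sum_k\mathsf B_k\mathsf Q_k\mathsf B_k'^*$.

5. *Rangefinder* [13]. Draw a standard Gaussian $\Omega\in\mathbb R^{m\times r}$. Let $\Pi$ project onto the range of $\Gamma^q\Omega$, where $q=\lceil C\ell\rceil$.

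6. Return $\widehat{\mathsf A}=\mathsf B^*\Pi F^{-1}\mathsf T$ in factored form.

We record some properties of these objects. By (A2), $\operatorname{tr}\mathsf C(\mathsf C+\gamma)^{-1}\lesssim d$. By Fact 1, both $\mathsf C_{n_0}+\gamma$ and $\mathsf C_n+\gamma$ are within a factor two of $\mathsf C+\gamma$. Markov's inequality for $\operatorname{tr}\mathsf C_{n_0}(\mathsf C+\gamma)^{-1}$ then gives, with high probability,

$$
m\lesssim d\ell,\qquad \tfrac14I\preceq F\preceq4I,\qquad \frac1n\sum_iu_iu_i^\top\preceq4I. \tag{3.1}
$$

The sample is large enough for these choices, since $1/\gamma\le1/\varepsilon$ and $k_*\le m\varepsilon^{-2/3}$.

The landmark sets are nested and $s_k\lambda_k$ is nonincreasing. Hence $0\preceq\mathsf Q_k\preceq\mathsf R_k$ and $\sum_k\mathsf Q_k=\mathsf I$. Fact 1 and (A3) give $\mathsf R_k\preceq2\lambda_k(\mathsf D+\lambda_k)^{-1}$ and $\mathsf D_n\preceq2(\mathsf D+\lambda_k)$. Thus, with high probability, for all $k$ and $i$,

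$$
\|\mathsf Q_k^{1/2}\psi_i\|^2\le2k\lambda_k,\qquad \|\mathsf Q_k^{1/2}\mathsf D_n\mathsf Q_k^{1/2}\|\le4\lambda_k. \tag{3.2}
$$

**Proposition 3.1.** With high probability, Algorithm 1 has input cost $\widetilde O(Q_{\rm in})$ and output cost $\widetilde O(Q_{\rm out})$. Allowing errors $n^{-C}$ in $\Gamma$ and in the solves with $F$, it takes $\widetilde O(r(Q_{\rm in}+Q_{\rm out})+k_*^3)$ arithmetic operations. The term $k_*^3$ can be omitted when $\tau=1$.

*Proof.* The inputs require Fact 3 and one block of $K$ with $n$ rows and $\widetilde O(d)$ columns.

For the outputs, let $S=[s_k]$. For $2\le k\le\bar k$,

$$
\langle\psi_i,\mathsf R_k\psi_j\rangle=L_{ij}-L_{iS}(L_{SS}+s_k\lambda_kI)^{-1}L_{Sj}. \tag{3.3}
$$

The term $L_{ij}$ cancels in $\mathsf Q_k$ unless $k=\bar k$. By (3.1), each subsample at level $k$ has expected size at most $17N_k$. The expected output cost is therefore

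$$
\widetilde O\Big(k_*^2+\sum_kkN_k+N_{\bar k}^2\Big).
$$

We use the identity $r\sqrt m/\varepsilon=k_*^{1/2+1/\tau}$.

- For $k\le m$, we have $kN_k\lesssim\ell^3(m/\varepsilon)k^{1-1/\tau}\min\{k,r\}\le\ell^3(m/\varepsilon)r^{(2-1/\tau)_+}$.
- For $m\le k\le k_*$, we have $kN_k\asymp\ell^3k_*^{1/2+1/\tau}k^{3/2-1/\tau}$. This expression is monotone in $k$. Its value at $m$ was just bounded, and its value at $k_*$ is $\ell^3k_*^2$.
- Finally, $N_{\bar k}^2\lesssim\ell^6(k_*^2+m^2)$, and $d^2\le d/\varepsilon$.

Markov's inequality proves the output bound.

Computing $\mathsf T$ takes $\widetilde O(d^2/\varepsilon)$ operations. So does one product with $[u_1,\dots,u_n]$, its transpose, or $F$. Since $F$ is well conditioned, each solve needs $O(\ell)$ conjugate gradient steps. The matrices inverted in (3.3) can be factorized in $\widetilde O(k_*^3)$ operations. Each of the $O(r\ell)$ products with $\Gamma$ then costs $\widetilde O(Q_{\rm in}+Q_{\rm out})$.

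If $\tau=1$, the matrix inverted in (3.3) has trace at most $2s_k$ times its smallest eigenvalue. Randomized coordinate descent therefore contracts the expected squared energy error by $1-1/(2s_k)$ per step, at $O(s_k)$ operations per step [18]. Draw $O(s_k\ell)$ coordinates once and reuse them for every right-hand side. This defines a linear map within $n^{-C}$ of the inverse, with high probability. Its transpose is obtained by reversing the coordinate order, so its symmetric part can also be applied in $\widetilde O(s_k^2)$ operations. No factorization is needed. ∎

## 4. Error bounds

We first reduce the statistical problem to low-rank approximation of $\mathsf B$. This step is the usual Nyström argument [24].

**Lemma 4.1.** With high probability,

$$
\mathcal E(\widehat{\mathsf A})\lesssim\varepsilon+\|(I-\Pi)\mathsf B\|_{\rm HS}^2,\qquad
\|\mathsf B-[\![\mathsf B]\!]_r\|_{\rm HS}^2\lesssim\varepsilon+\mathcal E_r .
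$$

*Proof.* Write $|\mathsf A|_\gamma=\|\mathsf A(\mathsf C_n+\gamma)^{1/2}\|_{\rm HS}$. Then $\mathcal E(\mathsf A)\le2|\mathsf A-\mathsf A_\star|_\gamma^2$. The unconstrained ridge estimator $\mathsf A_\gamma$ satisfies

$$
\mathsf A_\gamma-\mathsf A_\star=(\mathsf N-\gamma\mathsf A_\star)(\mathsf C_n+\gamma)^{-1},\qquad
\mathsf N=\frac1n\sum_i(\psi_i-\mathsf A_\star\phi_i)\otimes\phi_i .
$$

The summands of $\mathsf N$ are independent and centered, so $\mathbb E\|\mathsf N(\mathsf C+\gamma)^{-1/2}\|_{\rm HS}^2\lesssim d/n$. By (A1), $\gamma^2\|\mathsf A_\star(\mathsf C+\gamma)^{-1/2}\|_{\rm HS}^2\le\gamma^\alpha=\varepsilon$. Hence $|\mathsf A_\gamma-\mathsf A_\star|_\gamma^2\lesssim\varepsilon$ with high probability.

Facts 1 and 3 give $\|(\mathsf C+\gamma)^{1/2}(\mathsf I-\mathsf P)\|^2\lesssim\gamma$, and likewise for $\mathsf C_n$. Since $0\le\alpha-1\le1$, Jensen's inequality gives $\|\mathsf C^{(\alpha-1)/2}(\mathsf I-\mathsf P)\|^2\lesssim\gamma^{\alpha-1}$. Thus $|\mathsf A_\star(\mathsf I-\mathsf P)|_\gamma^2\lesssim\varepsilon$.

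The operator $\mathsf A_P=\mathsf B^*F^{-1}\mathsf T$ is the $|\cdot|_\gamma$-orthogonal projection of $\mathsf A_\gamma$ onto $\{\mathsf A:\mathsf A=\mathsf A\mathsf P\}$. Consequently $|\mathsf A_P-\mathsf A_\star|_\gamma^2\lesssim\varepsilon$. The first claim follows from (3.1) and

$$
|\widehat{\mathsf A}-\mathsf A_P|_\gamma=\|F^{-1/2}(I-\Pi)\mathsf B\|_{\rm HS}.
$$

For the second claim, let $\mathsf A_r=\mathsf O\mathsf A_\star$, where $\mathsf O$ projects onto the $r$ leading left singular vectors of $\mathsf A_\star\mathsf C^{1/2}$. The inequality $\gamma\lambda^{\alpha-1}\le\lambda^\alpha+\gamma^\alpha$ and (A1) give $|\mathsf A_\star-\mathsf A_r|_\gamma^2\lesssim\mathcal E_r+\varepsilon$. Also $|\mathsf A_r(\mathsf I-\mathsf P)|_\gamma^2\lesssim\varepsilon$. Write $\mathsf A_r\mathsf P=\mathsf M^*\mathsf T$ with $\operatorname{rank}\mathsf M\le r$. Then

$$
\|\mathsf B-F\mathsf M\|_{\rm HS}^2\le4|\mathsf A_P-\mathsf A_r\mathsf P|_\gamma^2\lesssim\mathcal E_r+\varepsilon .\qquad∎
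$$

The map $g\mapsto(\mathsf Q_k^{1/2}g)_k$ embeds $\mathcal G$ isometrically in $\bigoplus_k\mathcal G$. We regard $\mathsf B$ as an operator on this direct sum, with blocks $\mathsf B\mathsf Q_k^{1/2}$. This does not change $\mathsf B\mathsf B^*$.

**Proposition 4.2.** Fix data satisfying (3.1) and (3.2). With high probability there is an operator $\mathsf M$ of rank at most $r$ such that

$$
\|\mathsf M-[\![\mathsf B]\!]_r\|_{\rm HS}^2\lesssim\varepsilon,\qquad
\|\Gamma-\mathsf M\mathsf M^*\|_{(r)}\lesssim\varepsilon+\|\mathsf B-[\![\mathsf B]\!]_r\|_{\rm HS}^2 .
$$

*Proof.* Let $\mathsf X$ have blocks $\mathsf X_k=(\mathsf B_k-\mathsf B)\mathsf Q_k^{1/2}$, and define $\mathsf X'$ likewise. Only indices with $p_{ki}<1$ contribute to $\mathsf X_k$. For these indices,

$$
\frac1{np_{ki}}\le\frac1{N_k},\qquad \frac{\|u_i\|^2}{np_{ki}}\le\frac m{N_k},\qquad \frac{\|u_i\|}{np_{ki}}\le\frac{\sqrt m}{N_k}. \tag{4.1}
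$$

Split $\mathsf X=\mathsf X_{\rm lo}+\mathsf X_{\rm hi}$ according to whether $k\le r$ or $k>r$. The blocks are independent and centered, so (3.2) and (4.1) yield

$$
\mathbb E\|\mathsf X_{\rm lo}\|_{\rm HS}^2\le\sum_{k\le r}\frac{2mk\lambda_k}{N_k}\lesssim\varepsilon,\qquad
\|\mathbb E\,\mathsf X_{\rm hi}^*\mathsf X_{\rm hi}\|\le\max_{k>r}\frac{4m\lambda_k}{N_k}\lesssim\frac\varepsilon r. \tag{4.2}
$$

We next bound $\mathsf X_k\mathsf X_k'^*$ for $k>r$. Write $N=N_k$, and note that $N\ge k$ because $k\le k_*$. Divide $\mathsf Q_k^{1/2}\psi_i$, $\mathsf X_k$ and $\mathsf X_k'$ by $2\sqrt{k\lambda_k}$, and call the results $g_i$, $\mathsf Y$ and $\mathsf Y'$. Then $\|g_i\|\le1$ and $\|\frac1n\sum g_i\otimes g_i\|\le1/k$.

The two variances of $\mathsf Y'$ are at most $4/N$ and $m/(Nk)$. The variance of each vector $\mathsf Y'g_i$ is at most $m/(Nk)$. In both cases the summands have norm at most $\sqrt m/N\le\sqrt{m/(Nk)}$. Fact 2, applied on the span of the $g_i$, gives

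$$
\|\mathsf Y'\|\lesssim\ell\sqrt{\frac{1+m/k}N},\qquad \max_i\|\mathsf Y'g_i\|\lesssim\ell\sqrt{\frac m{Nk}} .
$$

Condition on $\mathsf Y'$. The sum

$$
\mathsf Y\mathsf Y'^*=\frac1n\sum_i\Big(\frac{\delta_{ki}}{p_{ki}}-1\Big)u_i(\mathsf Y'g_i)^\top
$$

has variances at most $\frac4N\max_i\|\mathsf Y'g_i\|^2$ and $\frac m{Nk}\|\mathsf Y'\|^2$. Its summands have norm $O(\ell m/(Nk))$. A second use of Fact 2 gives

$$
\|\mathsf Y\mathsf Y'^*\|\lesssim\ell^2\,\frac{m+\sqrt{mk}}{Nk},\qquad\text{so}\qquad \|\mathsf X_k\mathsf X_k'^*\|\lesssim\frac{\varepsilon}{r\ell}.
$$

There are $O(\ell)$ levels. Using (4.2) for the low levels, we obtain $\|\mathsf X\mathsf X'^*\|_{(r)}\lesssim\varepsilon$ with high probability.

Let $\mathsf V$ project onto the $r$ leading right singular vectors of $\mathsf B$. Put $\mathsf B_\perp=\mathsf B(\mathsf I-\mathsf V)$, $\bar{\mathsf X}=(\mathsf X+\mathsf X')/2$ and $\mathsf M=(\mathsf B+\bar{\mathsf X})\mathsf V$. Expanding gives

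$$
\Gamma-\mathsf M\mathsf M^*=\mathsf B_\perp\mathsf B_\perp^*+\bar{\mathsf X}\mathsf B_\perp^*+\mathsf B_\perp\bar{\mathsf X}^*-\bar{\mathsf X}\mathsf V\bar{\mathsf X}^*+\tfrac12(\mathsf X\mathsf X'^*+\mathsf X'\mathsf X^*).
$$

By (4.2), $\mathbb E\|\bar{\mathsf X}\mathsf V\|_{\rm HS}^2\lesssim\varepsilon$ and

$$
\mathbb E\|\bar{\mathsf X}\mathsf B_\perp^*\|_{(r)}\le\mathbb E\|\mathsf X_{\rm lo}\|_{\rm HS}\|\mathsf B_\perp\|_{\rm HS}+\sqrt r\,\mathbb E\|\mathsf X_{\rm hi}\mathsf B_\perp^*\|_{\rm HS}\lesssim\sqrt\varepsilon\,\|\mathsf B_\perp\|_{\rm HS}.
$$

Markov's inequality completes the proof. ∎

**Lemma 4.3.** With high probability, every $\mathsf M$ of rank at most $r$ satisfies $\|(I-\Pi)\mathsf M\|_{\rm HS}^2\le3\|\Gamma-\mathsf M\mathsf M^*\|_{(r)}$.

*Proof.* Let $V$ contain $r$ eigenvectors of $\Gamma$ whose eigenvalues are largest in magnitude, and set $Y=\Omega(V^\top\Omega)^{-1}V^\top$. Standard Gaussian estimates give $\|I-Y\|\le n^3$ with high probability. Since $(I-\Pi)\Gamma^qY=0$ and $V^\top(I-Y)=0$,

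$$
(I-\Pi)\Gamma^q=(I-\Pi)\Gamma^q(I-VV^\top)(I-Y).
$$

Hence $\sigma_j((I-\Pi)\Gamma^q)\le(2\sigma_{r+j}(\Gamma))^q$ for all $j$. Apply Fact 4 with $A=\Gamma^2$ and $B=I-\Pi$. Weak log-majorization implies weak majorization, so

$$
\|(I-\Pi)\Gamma\|_{(r)}\le2\sum_{j\le r}\sigma_{r+j}(\Gamma)\le2\|\Gamma-\mathsf M\mathsf M^*\|_{(r)},
$$

where the last step is Weyl's inequality. The claim follows from $\|(I-\Pi)\mathsf M\|_{\rm HS}^2=\|(I-\Pi)\mathsf M\mathsf M^*(I-\Pi)\|_{(r)}$ and the triangle inequality. ∎

**Theorem 4.4.** Assume (A1)–(A3). There is a learner of rank $r$ that uses $O(d/\varepsilon)$ samples, has input cost $\widetilde O(Q_{\rm in})$ and output cost $\widetilde O(Q_{\rm out})$, and satisfies

$$
\mathbb P\big(\mathcal E(\widehat{\mathsf A})\le\varepsilon+C\mathcal E_r\big)\ge0.99 .
$$

In particular, it is $(\varepsilon,r)$-accurate. Its arithmetic cost is as in Proposition 3.1.

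*Proof.* Proposition 4.2 and Lemma 4.3 give

$$
\|(I-\Pi)\mathsf B\|_{\rm HS}^2\lesssim\varepsilon+\|\mathsf B-[\![\mathsf B]\!]_r\|_{\rm HS}^2 .
$$

Lemma 4.1 then gives $\mathcal E(\widehat{\mathsf A})\lesssim\varepsilon+\mathcal E_r$. The numerical errors allowed in Proposition 3.1 add at most $\varepsilon$, because Lemma 4.3 applies to any symmetric $\Gamma$ and $\|\mathsf B\|\le2$. Run the algorithm with $\varepsilon/C$ in place of $\varepsilon$, and abort if it exceeds its budget. ∎

## 5. Lower bounds

In this section a learner may use $\varepsilon^{-C_0}$ samples for any fixed $C_0$, on which constants may depend. Since extra samples can be ignored, we take $n=\lceil\varepsilon^{-C_0}\rceil+1$ with $C_0\ge3$. The notation $o(1)$ refers to $\varepsilon\to0$. All hard instances use linear kernels on Euclidean spaces.

### 5.1. Adaptive queries under Wishart noise

Fix an integer $N$ with $20\ell^2\le N\le n$, and let $\Delta$ be the largest power of two not exceeding $N/(20\ell^2)$. Put $\eta=n^{-5/\min\{\beta,\tau\}}$ and $J=\lceil\log_2(N/\eta^2)\rceil\asymp\ell$. The *mask* is

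$$
M=\sum_{l=1}^JZ_lZ_l^\top+\eta W,
$$

where the $Z_l\in\mathbb R^{n\times N}$ are standard Gaussian, $W$ is GOE, and all are independent.

Consider a deterministic algorithm that adaptively reads $Q\ge\Delta$ entries of $A=S(\xi)+M$. Here $\xi$ is an independent standard Gaussian vector and $S(\xi)$ is symmetric. Write $\omega=(\xi,Z_1,\dots,Z_J,W)$. The *transcript* $T(A)$ lists the positions and values read. The positions form a graph $G(\omega)$ on $[n]$, possibly with loops.

We will hide a change of $S$ by moving the mask. Say that a measurable bijection $\Phi$ has *cost* $c$ if $\mathbb E[g(\Phi\omega)e^{-c(\omega)}]=\mathbb Eg(\omega)$ for all measurable $g\ge0$.

**Lemma 5.1.** Let $A'(\omega)$ be another symmetric matrix. For each graph $G$, let $\Phi_G$ be a bijection with cost $c_G$. Suppose that on an event $\mathcal F$, the matrices $A'(\Phi_{G(\omega)}\omega)$ and $A(\omega)$ agree on $G(\omega)$. Put $c=c_{G(\omega)}(\omega)$. Then, for every measurable set $\mathcal T$ of transcripts,

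$$
\mathbb P(T(A')\in\mathcal T)\ge\mathbb E\big[e^{-c};\ \mathcal F,\ T(A)\in\mathcal T\big].
$$

In particular, $\mathbb P(\mathcal F,\ c<-x)\le e^{-x}$.

*Proof.* Let $\mathcal F_G=\mathcal F\cap\{G(\omega)=G,\ T(A)\in\mathcal T\}$. For $\omega\in\mathcal F_G$, induction on the queries shows that $A'(\Phi_G\omega)$ and $A(\omega)$ have the same transcript. The sets $\Phi_G(\mathcal F_G)$ are therefore disjoint subsets of $\{T(A')\in\mathcal T\}$. Their probabilities are $\mathbb E[e^{-c};\mathcal F_G]$. Summing gives the first claim, and Markov's inequality gives the second. ∎

We now construct the bijections. Fix $G$ with at most $Q$ edges. Let $k_i$ be the number of neighbors of $i$, rounded up to a power of two, with $k_i=0$ for isolated vertices. Then $\sum_ik_i\le4Q$. Set $\pi_{ij}=1,\frac12,0$ according to whether $k_i<k_j$, $k_i=k_j$ or $k_i>k_j$, so that $\pi_{ij}+\pi_{ji}=1$. The operation $[\cdot]_G$ sets entries outside $G$ to zero, and $\circ$ is the entrywise product.

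Let $E_l=Z_lZ_l^\top/N-I$, and let $R$ be a matrix supported on $G$. Step $l\le J$ replaces $Z_l$ by $Z_l+U$ and passes $R'$ to the next step, where

$$
U=RZ_l/N,\qquad R'=-[RE_l+\pi\circ UU^\top]_G .
$$

Step $J+1$, on receiving $R$, replaces $W$ by $W+(R+R^\top)/\eta$.

On $G$, step $l$ changes $Z_lZ_l^\top$ by $(R+R^\top)-(R'+R'^\top)$. So, starting at any step with $R$, the procedure changes the mask on $G$ by exactly $R+R^\top$.

If $I+R/N$ is singular at some step, we stop and leave that block and all later ones unchanged. With this convention, each block undergoes an invertible affine map determined by earlier blocks. The whole map is thus a bijection. By Fubini's theorem, its cost is the sum of the block costs. When no step is singular, the cost $c_l(R)$ of starting at step $l$ satisfies

$$
\begin{aligned}
c_l(R)&=\langle R,E_l\rangle+\tfrac12\|U\|_F^2+\operatorname{tr}R-N\log|\det(I+R/N)|+c_{l+1}(R'),\\
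c_{J+1}(R)&=\langle R,W\rangle/\eta+\|R+R^\top\|_F^2/(4\eta^2).
\end{aligned}\tag{5.1}
$$

Its linear part is given by

$$
b_{J+1}(R)=\langle R,W\rangle/\eta,\qquad b_l(R)=\langle R,E_l\rangle-b_{l+1}([RE_l]_G).
$$

Call $R$ *$t$-small* if it is supported on $G$ and every nonzero row $R_i$ satisfies

$$
\|R_i\|\le t\sqrt{k_i},\qquad k_i\le\min\{\Delta,N/(8t)\}.
$$

The main difficulty is that $G$ depends on the mask. The next proof handles this by using Lemma 5.1 itself as a concentration inequality.

**Lemma 5.2.** With probability $1-o(1)$, the following holds for $G=G(\omega)$, every $t>0$ and every $t$-small $R$: no step is singular, and

$$
|c_1(R)-b_1(R)|\le C\ell t^2Q/N .
$$

*Proof.* Assume the event of Fact 7 for every $Z_l$.

*One step.* Let $R$ be $t$-small. Each nonzero row is supported on a neighborhood of size at most $\Delta$. Thus

$$
\|U_i\|^2\le\frac{5\|R_i\|^2}{4N}\le\frac{5t^2k_i}{4N}, \tag{5.2}
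$$

and row $i$ of $[RE_l]_G$ has norm at most $\|R_i\|/4$. Row $i$ of $[\pi\circ UU^\top]_G$ has norm at most $\sqrt{k_i}\max_j\|U_j\|^2\le\frac5{32}t\sqrt{k_i}$. Zero rows of $R$ remain zero. Hence $R'$ is $t/2$-small.

The absolute row sums of $R/N$ are at most $1/8$, so the step is nonsingular. Apply $|z-\log(1+z)|\le|z|^2$ to the eigenvalues of $R/N$. Schur's inequality then gives

$$
|\operatorname{tr}R-N\log\det(I+R/N)|\le\|R\|_F^2/N .
$$

Since $\|R\|_F^2\le4t^2Q$, equation (5.1) yields

$$
|c_l(R)-b_l(R)|\le\frac{8t^2Q}N+|c_{l+1}(R')-b_{l+1}(R')|+|b_{l+1}([\pi\circ UU^\top]_G)|. \tag{5.3}
$$

*Test matrices.* For a power of two $\kappa\le\Delta$, put $t_\kappa=\ell\sqrt{\Delta/\kappa}$. Fix $x,y\in\{0,\pm1\}^n$ with at most $4Q/\kappa$ nonzero entries each. Apply Lemma 5.1 with $A'=A-t_\kappa(xy^\top+yx^\top)$ and with the procedure started at step $l$ from $t_\kappa[xy^\top]_G$.

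There are at most $(2n+1)^{8Q/\kappa}$ such pairs. A union bound shows that, with probability $1-o(1)$,

$$
c_l(t_\kappa[xy^\top]_G)\ge-20\ell Q/\kappa \tag{5.4}
$$

for all $l,\kappa,x,y$ for which no step is singular.

*Backward induction.* We show that $|c_l(R)-b_l(R)|\le a_lt^2Q/N$ for all $t$ and all $t$-small $R$. By (5.1), we may take $a_{J+1}=4N/\eta^2$.

Assume the bound at step $l+1$. Let $x,y$ be sign vectors supported on $\{i:k_i=\kappa\}$ and $\{j:k_j\ge\kappa\}$, respectively. Both sets have at most $4Q/\kappa$ elements. The matrices $\pm t_\kappa[xy^\top]_G$ are $t_\kappa$-small, because $8t_\kappa\kappa\le8\ell\Delta\le N$. Using (5.4) for $-x$, the induction hypothesis and linearity, we get

$$
b_{l+1}([xy^\top]_G)\le\frac Q{\sqrt{\kappa\Delta}}\Big(20+\frac{a_{l+1}\ell\Delta}N\Big).
$$

Consider the rows of $[\pi\circ UU^\top]_G$ with $k_i=\kappa$. Their entries on $G$ are $\langle U_i,\pi_{ij}U_j\rangle$, where $\pi_{ij}$ depends only on $j$ and vanishes if $k_j<\kappa$. By (5.2), the largest norms of the vectors on the two sides have product at most $5t^2\sqrt{\kappa\Delta}/(4N)$. Apply Fact 5 and sum over the at most $2\ell$ values of $\kappa$:

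$$
|b_{l+1}([\pi\circ UU^\top]_G)|\le5\ell\Big(20+\frac{a_{l+1}\ell\Delta}N\Big)\frac{t^2Q}N\le\Big(100\ell+\frac{a_{l+1}}4\Big)\frac{t^2Q}N .
$$

Since $R'$ is $t/2$-small, (5.3) allows $a_l=8+100\ell+a_{l+1}/2$. The choice of $J$ gives $a_1\lesssim\ell$. ∎

The mask can therefore absorb changes on edges that have an endpoint of low degree. Changes between vertices of high degree must be absorbed by $\xi$.

**Proposition 5.3.** For $s\in\{-1,0,1\}$, let $P_s$ be the law of the transcript on $S_s(\xi)+M$, and let $0<\theta\le1$. Suppose that for each $H\subset[n]$ with $|H|\le2Q/\Delta$,

$$
S_{\pm1}(\xi\pm v_H)=S_0(\xi)\pm h_H(\xi)+g_H,
$$

where:

1. $v_H$ is deterministic and $\|v_H\|^2\le\ell\theta^2Q/\Delta$;
2. $h_H$ and $g_H$ are symmetric and vanish on $H\times H$;
3. $g_H$ is deterministic, with entries bounded by $\theta^2$;
4. with probability $1-o(1)$, the entries of all the $h_H$ are bounded by $\theta$.

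Then $P_0(\mathcal T)\ge1/2$ implies $P_{\pm1}(\mathcal T)\ge\frac15\exp(-C\ell\theta^2Q/\Delta)$.

*Proof.* Take $A=S_0+M$. Given $G$, let $H=\{i:k_i>\Delta\}$, so that $|H|\le2Q/\Delta$. Translate $\xi$ by $\pm v_H$, and run the procedure from step 1 with

$$
R_\pm=-[\pi\circ(\pm h_H+g_H)]_G .
$$

Rows indexed by $H$ vanish, so these matrices are $2\theta$-small on the event in condition 4. After this change of variables, $S_{\pm1}+M$ agrees on $G$ with the original $A$.

The total costs are $c_\pm=\pm\langle\xi,v_H\rangle+\|v_H\|^2/2+c_1(R_\pm)$. By Lemma 5.2, with probability $1-o(1)$,

$$
c_++c_-\le\|v_H\|^2-2b_1([\pi\circ g_H]_G)+C\ell\theta^2Q/N .
$$

To bound the middle term, apply Lemma 5.1 with $A'=A-\theta^{-2}g_H$ for each fixed $H$. There are at most $(n+1)^{2Q/\Delta}$ such sets. So, with probability $1-o(1)$,

$$
c_1(\theta^{-2}[\pi\circ g_H]_G)\ge-C\ell Q/\Delta
$$

for all $H$ for which no step is singular. For the actual $H$, the argument of $c_1$ is $1$-small. Lemma 5.2 then gives $-b_1([\pi\circ g_H]_G)\le C\ell\theta^2Q/\Delta$.

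Thus $c_++c_-\le C\ell\theta^2Q/\Delta$ with probability $1-o(1)$. Lemma 5.1 and the Cauchy–Schwarz inequality give

$$
P_1(\mathcal T)P_{-1}(\mathcal T)\ge e^{-C\ell\theta^2Q/\Delta}\big(P_0(\mathcal T)-o(1)\big)^2 .
$$

Each factor on the left is at most one, which proves the claim. ∎

**Corollary 5.4.** Let $v$ be a unit vector and $\Lambda$ a symmetric matrix with $\|\Lambda\|\le2$. Let $p_i$ be independent Gaussian vectors with identity covariance and $|v^\top\Lambda\,\mathbb Ep_i|\le1$. Suppose that

$$
(S_s)_{ij}=(p_i+s\theta_iv)^\top\Lambda(p_j+s\theta_jv),\qquad |\theta_i|\le\bar\theta\le1/\ell .
$$

One $p_i$ may instead be deterministic, provided that $\theta_i=0$ and $v^\top\Lambda p_i=0$. Then $P_0(\mathcal T)\ge1/2$ implies $P_{\pm1}(\mathcal T)\ge\frac15\exp(-C\ell^4\bar\theta^2Q/N)$.

*Proof.* Let $v_H$ translate $p_i$ by $-\theta_iv$ for $i\in H$. With $\tilde\theta_i=\theta_i\mathbf 1_{i\notin H}$, we obtain

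$$
(h_H)_{ij}=\tilde\theta_iv^\top\Lambda p_j+\tilde\theta_jv^\top\Lambda p_i,\qquad (g_H)_{ij}=\tilde\theta_i\tilde\theta_j\,v^\top\Lambda v .
$$

With probability $1-o(1)$, $\max_j|v^\top\Lambda p_j|\lesssim\sqrt\ell$. Apply Proposition 5.3 with $\theta=C\bar\theta\sqrt\ell$. ∎

### 5.2. The output kernel

To realize the mask by a kernel, give each sample an independent feature

$$
\zeta=(z_1,\dots,z_J,\sqrt\eta\,w/n),
$$

where $z_l\in\mathbb R^N$ and $w\in\mathbb R^{n^4}$ are standard Gaussian. By Fact 6, the Gram matrix of these features is within total variation distance $o(1)$ of $M+\eta n^2I$. The known diagonal shift plays no role.

To make features bounded, we *clip* each Gaussian block: we replace it by zero if its squared norm exceeds twice its dimension. A clipped block is centered, with covariance between $I/2$ and $I$. With probability $1-o(1)$, clipping changes nothing in the sample. We therefore check (A1)–(A3) with clipping and compute probabilities without it. The learner is extended arbitrarily, within its budget, to all symmetric matrices.

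For the feature $\sqrt b\,\zeta$, the quadratic form in (A3) is at most a constant times

$$
\ell N\min\{1,b/\lambda\}+n^4\min\{1,b\eta/\lambda\}\lesssim\ell N(b/\lambda)^\tau. \tag{5.5}
$$

Its squared norm is $O(b\ell N)$. Thus $b=c(\ell N)^{-1/\tau}$ ensures boundedness and (A3). This remains true after adding a bounded number of blocks that obey the same estimates, as long as the second-moment operator is block diagonal.

**Theorem 5.5.** Let $r\le r'\le d/100$. Every $(\varepsilon,r)$-accurate learner of rank $r'$ has output cost at least $Q_{\rm out}/\ell^C$, even if the inputs are revealed to it.

*Proof.* Let $m=\lfloor(16\varepsilon)^{-\beta/\alpha}\rfloor$, so that $m\asymp d$ and $6r'\le m\le d$. Take $x$ uniform on $[m]$ and $\phi(x)=m^{(1-1/\beta)/2}e_x$. Then $\mathsf C=m^{-1/\beta}I$, and (A2) holds.

For some $k\le r$, draw independent uniform $f_1,\dots,f_k\in\{\pm1\}^m$. Put $f(x)=(f_a(x))_{a\in[k]}$ and $\sigma^2=16\varepsilon/k$. In both constructions below, $\mathbb E[\psi\mid x]$ is $\sigma f(x)$, padded with zeros. Thus $\operatorname{rank}\mathsf A_\star\le r$, and (A1) holds because $k\sigma^2m^{\alpha/\beta}\le1$.

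*Reduction to one column.* Condition on the inputs and the learner's randomness. The transcript then determines $r'$ functions on $[m]$ whose span contains every coordinate of $x\mapsto\widehat{\mathsf A}\phi(x)$. If $\Pi$ is the projector onto this span, then

$$
\mathcal E(\widehat{\mathsf A})\ge\frac{\sigma^2}m\sum_{a\in[k]}\|(I-\Pi)f_a\|^2. \tag{5.6}
$$

Fix $a$ and condition on the other columns. Let $\mathcal T(f_a)=\{\|\Pi f_a\|^2\ge m/2\}$. Let $P_0$ be the transcript law given $f_a$, and let $P_{-1}$ be the law when this column is replaced by zero. We will prove that, within the stated budgets,

$$
P_0(\mathcal T(f_a))\ge\tfrac12\quad\Longrightarrow\quad P_{-1}(\mathcal T(f_a))\ge\tfrac15e^{-m/32}. \tag{5.7}
$$

This suffices. Under $P_{-1}$, the projector is independent of $f_a$. For a fixed $\Pi$ and a standard Gaussian $g$,

$$
\mathbb Ee^{\|\Pi f_a\|^2/4}=\mathbb Ee^{\langle g,\Pi f_a\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{r'/2}.
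$$

So the average of $P_{-1}(\mathcal T(f_a))$ over $f_a$ is at most $2^{r'/2}e^{-m/8}\le e^{-m/16}$. By (5.7), only an $o(1)$ fraction of the $f_a$ can have $P_0(\mathcal T(f_a))\ge1/2$.

Each column therefore satisfies $\|(I-\Pi)f_a\|^2>m/2$ with probability at least $1/2-o(1)$. With probability at least $1/3-o(1)$, at least a quarter of the columns do. In that case (5.6) gives $\mathcal E(\widehat{\mathsf A})>2\varepsilon$, which contradicts accuracy.

*The first term of $Q_{\rm out}$.* Take $k=r$ if $\tau>1/2$, and $k=1$ otherwise. Set $N=\lceil k\ell^3\rceil$, $b=c(\ell N)^{-1/\tau}$ and $\bar\theta=\sigma/\sqrt b$. Let

$$
\psi=\sqrt b\,\big(z+\bar\theta f(x),\ \zeta\big),\qquad z\sim\mathcal N(0,I_N).
$$

We have $\bar\theta^2\le\varepsilon k^{1/\tau-1}\ell^C$. Since $r\le1/\varepsilon$, our choice of $k$ gives $\bar\theta\le1/\ell$. After clipping $z$, the block $z+\bar\theta f(x)$ has squared norm $O(N)$ and second moment at least $I/2$. So (A3) follows as in (5.5).

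Apply Corollary 5.4 to $L/b$, with $\Lambda=I$, $v=e_a$ and $\theta_i=\bar\theta f_a(x_i)$. It gives (5.7) as long as $Q\le cmN/(\ell^4\bar\theta^2)$. This threshold is at least $(d/\varepsilon)r^{(2-1/\tau)_+}/\ell^C$.

*The second term of $Q_{\rm out}$.* Take $k=r$ and

$$
N=\big\lfloor(r^2d/\varepsilon^2)^{\tau/(2+\tau)}/\ell\big\rfloor .
$$

If $N<d$, the second term is $O(\ell^2d^2)=O(\ell^2d/\varepsilon)$, and the previous case covers it. So assume $N\ge d$, and set $b=c(\ell N)^{-1/\tau}$ and $\vartheta=\sigma^2/b$. Then

$$
\vartheta^2N\lesssim\ell^{2/\tau}(\varepsilon/r)^2N^{1+2/\tau}\le d/\ell. \tag{5.8}
$$

In particular, $\vartheta=o(1)$.

Draw an $N\times N$ GOE matrix $V$ as part of the unknown distribution, and let

$$
\psi=\Big(\sigma f(x),\ \sqrt b\,\big(I+\tfrac V{4\sqrt N}\big)^{1/2}z,\ \sqrt b\,\zeta\Big),\qquad z\sim\mathcal N(0,I_N).
$$

This is well defined when $\|V\|\le3\sqrt N$. That event has probability $1-o(1)$, and otherwise we may use $V=0$. The first block contributes at most $\min\{m,r\sigma^2/\lambda\}\le N\min\{1,b/\lambda\}$ to (A3). So (A3) again follows from (5.5).

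Let $z^{(i)}$ be the value of $z$ in sample $i$. Condition on these vectors, on the event of Fact 7 for the matrix $Z$ that has them as rows. Up to total variation distance $o(1)$ and the known diagonal shift, $L/b$ is $S_0(V)+M$, where

$$
(S_s)_{ij}=\vartheta\langle f(x_i),f(x_j)\rangle+s\vartheta f_a(x_i)f_a(x_j)+z^{(i)\top}\big(I+\tfrac V{4\sqrt N}\big)z^{(j)} .
$$

The matrix $S_{-1}$ does not involve $f_a$.

Take $Q=\Delta^2/2$, so that the sets $H$ in Proposition 5.3 have size at most $\Delta$. For each such $H$ there is $w_H\in\mathbb R^N$ with

$$
\langle w_H,z^{(i)}\rangle=f_a(x_i)\ \ (i\in H),\qquad |\langle w_H,z^{(i)}\rangle|\le1\ \ (i\notin H),\qquad \|w_H\|\le C\sqrt{\Delta/N}.
$$

Indeed, the compact convex set

$$
\{Zw+e:\ \|w\|\le C\sqrt{\Delta/N},\ e_H=0,\ \|e\|_\infty\le1\}
$$

has support function $C\sqrt{\Delta/N}\|Z^\top y\|+\|y_{H^c}\|_1$. By Fact 7 this is at least $\|y_H\|_1$, so the set contains every sign vector supported on $H$.

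Let $v_H$ translate $V$ by $-4\sqrt N\vartheta\,w_Hw_H^\top$. In standard Gaussian coordinates, $\|v_H\|^2=8N\vartheta^2\|w_H\|^4\lesssim\vartheta^2Q/N$. Moreover, $g_H=0$ and

$$
(h_H)_{ij}=\vartheta\big(f_a(x_i)f_a(x_j)-\langle w_H,z^{(i)}\rangle\langle w_H,z^{(j)}\rangle\big).
$$

Proposition 5.3 applies with $\theta=2\vartheta$. By (5.8), its exponent is $O(\ell\vartheta^2\Delta)=o(m)$. This proves (5.7) for

$$
Q=\Delta^2/2\asymp\ell^{-6}(r^2d/\varepsilon^2)^{2\tau/(2+\tau)} .\qquad∎
$$

### 5.3. The input kernel

The same tool supplies the remaining half of (1.1).

**Theorem 5.6.** Every $(\varepsilon,1)$-accurate learner, of any rank, has input cost at least $Q_{\rm in}/\ell^C$. This holds even if the outputs are scalars revealed to it.

*Proof.* Set

$$
b=(4\varepsilon\ell)^{1/\alpha},\qquad N=\lfloor cb^{-\beta}/\ell\rfloor\gtrsim d/\ell^2,\qquad \nu=\ell^{-2/\tau},\qquad \rho^2=\varepsilon\ell/\nu^2 .
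$$

Draw $\mu$ uniformly on the sphere of radius $\rho$ in $\mathbb R^{2N}$. With $g\sim\mathcal N(0,1)$, $z\sim\mathcal N(0,I_{2N})$ and $\Lambda=\operatorname{diag}(I_N,2I_N)$, let

$$
p=g\mu+z,\qquad \phi=\sqrt b\,(\Lambda^{1/2}p,\zeta),\qquad \psi=\nu g=\nu\Big(\frac{\langle\mu,p\rangle}{1+\rho^2}+e\Big).
$$

Here $e$ is centered Gaussian and independent of $p$.

To obtain a bounded instance, use the last expression for $\psi$ and clip $\zeta$ as before. Replace $p$ by zero if $\|p\|^2>4N$ or $|\langle\mu,p\rangle|>1$, and replace $e$ by zero if $|e|>\ell$. These changes affect the sample with probability $o(1)$. We check the assumptions.

- We have $\|\phi\|\le1$. The operator $\mathsf C$ has $O(\ell N)$ eigenvalues of size $O(b)$ and $n^4$ eigenvalues of size at most $\eta$. This gives (A2).
- The operator $\mathsf A_\star$ acts on the first block, where $\mathsf C\succeq bI/2$, and $\|\mathsf A_\star\|_{\rm HS}^2\le\varepsilon\ell/b$. This gives (A1).
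- We have $|\psi|\le2\nu\ell\le1$ and $\mathbb E\psi^2\ge\nu^2/2$. Hence $\psi^2/(\mathsf D+\lambda)\le8\ell^2(\nu^2/\lambda)^\tau\le\lambda^{-\tau}$, which is (A3).

Treat sample $n$ as a test point. A learner with input cost $Q$ predicts at this point after reading $Q$ entries of $K$. If it is accurate, Markov's inequality shows that, for any fixed $c>0$, its squared error relative to $\mathsf A_\star\phi_n$ exceeds $c\varepsilon\ell$ with probability at most $0.01+o(1)$.

At a total variation cost $O(\rho)=o(1)$, replace $p_n=(p',p'')$ by a standard Gaussian vector independent of $\mu$. Let $v$ be the unit vector proportional to

$$
\Big(\frac{p'}{\|p'\|^2},\ -\frac{p''}{2\|p''\|^2}\Big).
$$

Then $v^\top\Lambda p_n=0$, while $\langle v,p_n\rangle\ge\sqrt N/3$ with probability $1-o(1)$.

Write $\mu=\mu_\perp+s\theta v$, where $\mu_\perp\perp v$, $\theta\ge0$ and $s$ is a uniform sign. Condition on $p_n$, $\mu_\perp$, $\theta$, the training values $g_i$ and the learner's randomness. With probability at least $1/2$, the bound on $\langle v,p_n\rangle$ holds together with

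$$
\tfrac12\le\theta\sqrt{2N}/\rho\le2,\qquad \max_i|g_i|\le\ell .
$$

Apply Corollary 5.4 with $\theta_i=\theta g_i$ for $i<n$ and $\theta_n=0$. Its exponent is $\varepsilon Q\ell^{O(1)}/N^2$, which is $o(1)$ if $Q\le Q_{\rm in}/\ell^C$ with $C$ large.

The two signs give regression values at the test point that differ by at least $c\nu\rho=c\sqrt{\varepsilon\ell}$. Under $P_0$, the prediction lies on one of the two sides of their midpoint with probability at least $1/2$. By Corollary 5.4, it lies on that side with probability at least $1/5-o(1)$ under both signs. For one sign this is the wrong side. The squared error is therefore at least a constant times $\varepsilon\ell$ with probability at least $\frac12\cdot\frac12\cdot\frac15-o(1)$, a contradiction. ∎

## 6. Conclusions

Theorems 4.4, 5.5 and 5.6 show that (1.1) is the kernel complexity of reduced rank operator regression, up to logarithmic factors. Multilevel R⁴ attains it without losing statistical efficiency, and polynomially many additional samples do not reduce it.

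The lower bounds concern methods that see the data only through kernel values. They do not restrict algorithms that exploit the explicit form of a particular kernel. We have not optimized logarithmic factors, and arithmetic optimality for growing $r$ and for general $\tau<1$ remains open. For Koopman operator learning, it would also be useful to extend the upper bound from independent pairs to a single trajectory.
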